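\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lpreq}{L_{\mathrm{preq}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{Can a Network Be Compressed to Its Regret?\\ Explicit Codes and Population Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
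\maketitle

\begin{abstract}
The prequential regret of a training run is often read as the description length of the trained network. Yang et al.\ recently justified this reading under an interpolation-genericity condition and asked for a population-risk guarantee. We show that their condition forces an exact equality of two distributions, and that such a guarantee is impossible for the original weights. We then prove that the reading is correct for a network of equal performance. For every learning algorithm and every data distribution with finitely many labels, we give an explicit code whose length is, with high probability, at most $1+\eps$ times the realized regret against the true label distribution, plus a polylogarithmic term. The decoded network has population risk at most $\eta$ above that of the trained one, and encoding takes polynomially many steps and examples for fixed $\eps$. When the trained network fits its labels, the observable prequential regret may be used in the bound. A second code needs no data beyond the training set and yields population bounds of order regret divided by sample size. We also obtain the optimal factor $e/(e-1)$ for converting a prequential code into a two-part code, and prove that the leading constants in our code lengths cannot be improved.
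\end{abstract}

\section{Introduction}

A network with a short description generalizes, but short descriptions of large networks are hard to find. The minimum description length (MDL) principle~\citep{grunwald} suggests looking at the training process. The prequential code~\citep{dawid,blier} transmits each label using the network trained on the earlier ones, after which the receiver can rebuild the final network. This code pays for all the noise in the labels. It is therefore common to subtract the code length of the labels under the final network and to regard the remainder, the \emph{prequential regret} $R$, as the size of the model~\citep{blier,finzi}.

The subtraction does not by itself produce a code, a point stressed by \citet{qiu}. \citet{yang} give it a formal meaning. Under a condition they call interpolation-genericity, they prove that $\E[R]$ bounds the mutual information between the trained parameter and the labels, given the inputs. They derive transductive generalization bounds and leave the population case open.

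Three gaps remain. First, the condition is very restrictive: we show that it holds only if the network's predictions equal the posterior law of the training labels given the weights. Second, the description length is measured against a distribution that depends on the unknown data source, so no sender could use it. In particular, it is zero for every algorithm when labels are noiseless. Third, the generalization bounds involve $\E[R]/\delta$ and a term $\log\binom{m+n}{m}$, and the PAC-MDL bound is vacuous because of the latter.

We close these gaps by constructing codes. They transmit a network that performs as well as the trained one, in place of the trained weights themselves. Section~\ref{sec:limits} shows that this change is necessary.

\textbf{Contributions.} Let $m$ be the sample size and $R^*$ the realized regret against the true label distribution. Up to a confidence term, $R^*\le R$ under a fitting condition that is strictly weaker than interpolation-genericity.
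\begin{itemize}
\item With no assumption on the algorithm or the distribution, we encode in polynomial time a network that matches the population risk of the trained one, using $(1+\eps)R^*$ nats plus a polylogarithmic term. The bound holds for the realized run with high probability. It yields two-part codes whose expected redundancy is within a factor arbitrarily close to $e/(e-1)$ of the prequential one (Section~\ref{sec:main}).
\item From the training set alone, we encode a single network in $R^*$ nats plus logarithmic terms, and prove population bounds of order $(R^*+\log(1/\delta))/m$ for it (Section~\ref{sec:gen}).
\item We prove that the constants $1$ and $e/(e-1)$ are optimal, that $R$ cannot replace $R^*$ for underfitted networks, and that matching the final risk can require nearly $m^2$ examples (Section~\ref{sec:lower}).
\end{itemize}

\textbf{Related work.} Apart from~\citep{yang}, four lines of work are close to ours. First, requential coding~\citep{finzi,qiu} trains a student on its own samples and transmits the indices of the samples accepted by a teacher, building on index coding with shared randomness~\citep{li,havasi}. Our decoders take this idea from them. The requential code has length about the cumulative teacher--student divergence. It is often very short in experiments, but that length is not bounded in terms of the regret on real data, and the student is not guaranteed to reach the original risk. We obtain both guarantees by selecting the indices differently. Second, \citet{barroncover} bound redundancy by the cost of a two-part code. Converses up to constants follow from metric entropy bounds for whole model classes~\citep{haussler,yangbarron}, and the rate--distortion bounds of \citet{jeon} match within a factor $2$ for the Bayes-optimal learner. We reduce this factor to its optimal value, for every learner and with an efficient encoder. Third, converses to Occam's razor~\citep{board,schapire} compress the output of a PAC learner, assuming noiseless labels and success under every input distribution. Fourth, online-to-batch arguments~\citep{barron,cesa,zhang} bound the risk of averaged or selected predictors by their cumulative loss, and \citet{donoway} relate a test-set variant of the regret to the expected gain in risk. These results do not compress the predictor.

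\textbf{Organization.} Section~\ref{sec:prelim} defines the regrets and the coding protocol. Section~\ref{sec:limits} determines what the regret says about the original weights. Section~\ref{sec:main} states the main theorem, Section~\ref{sec:gen} the generalization bounds, and Section~\ref{sec:lower} the lower bounds. Appendix~\ref{app} contains the proofs.

\section{Preliminary: Regret and Model Codes}\label{sec:prelim}

Let $Z_t=(X_t,Y_t)$, $1\le t\le m$, be i.i.d.\ from a distribution $P$ on $\cX\times\cY$, where $2\le|\cY|<\infty$, and let $p(y\mid x)$ be the conditional law of the label. A parameter $\vartheta\in\Theta$ defines a predictive distribution $Q_\vartheta(y\mid x)$. We write $\err(\vartheta)$ for the population error of its most probable label, with ties broken in a fixed way, and $\err^*$ for the Bayes error. Logarithms are natural, $x_+=\max\{x,0\}$, and all maps are assumed measurable.

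\subsection{The prequential encoding scheme}

A \emph{learner} $\cA$ has internal randomness $U$, independent of the data, and produces $\theta_t=\cA(Z^t,U)$ for $0\le t\le m$. This covers retraining, warm starts and block-wise updates. The trained parameter is $\theta=\theta_m$. Set
\[
\Lpreq=-\sum_{t=1}^m\log Q_{\theta_{t-1}}(Y_t\mid X_t),\quad
\hat L=-\sum_{t=1}^m\log Q_{\theta}(Y_t\mid X_t),\quad
L^*=-\sum_{t=1}^m\log p(Y_t\mid X_t).
\]

\begin{definition}[Regret, redundancy and fitting]
The \emph{regret} is $R=\Lpreq-\hat L$, and the \emph{redundancy} is $R^*=\Lpreq-L^*$. The learner \emph{fits} $P$ if $\E\exp(\hat L-L^*)\le1$.
\end{definition}

A learner fits whenever its training loss is at most that of the true distribution, as for maximum likelihood in a well-specified model. By the inequalities of Jensen and Markov, a fitting learner satisfies
\begin{equation}\label{eq:fit}
\E[R^*]\le\E[R],\qquad \Pr\bigl(R^*\le R+\log(1/\delta)\bigr)\ge1-\delta .
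\end{equation}
Every learner also satisfies $R^*\le R+\hat L$, which covers the nearly interpolating regime. We therefore state our upper bounds in terms of $R^*$. It can be far smaller than $R$: a final network that memorizes label noise adds order $m$ to $R$ and nothing to $R^*$.

\subsection{Encoding a model}

\begin{definition}[Model code]
Alice and Bob share the learner, a source of randomness, and unlabeled inputs. Alice also has labeled examples. She sends a word $\sigma$ from a prefix-free binary code, and Bob computes a parameter $\tilde\theta$ from $\sigma$ and the shared information. The length $L(\sigma)$ is $\log 2$ times the number of bits in $\sigma$. Neither party knows $P$.
\end{definition}

Both of our decoders use \emph{self-labeling}. Bob takes an input, draws its label from the current network using the shared randomness, and feeds the pair to $\cA$. The message only tells him which part of the shared information to use.

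\section{What the Regret Says About the Original Weights}\label{sec:limits}

Let $T(\cdot\mid X^m,\theta)$ be the conditional law of $Y^m$ given $(X^m,\theta)$. The interpolation-genericity condition of~\citep{yang} is
\begin{equation}\label{eq:G}
Q_\theta(Y^m\mid X^m)\ge T(Y^m\mid X^m,\theta)\quad\text{almost surely},
\end{equation}
and their Theorem~4.1(ii) concludes that $\E[R]\ge I(\theta;Y^m\mid X^m)+\E[R^*]$. The general relation is an identity.

\begin{proposition}\label{prop:identity}
Suppose $\E[\Lpreq]$ and $\E[\hat L]$ are finite. Then
\[
\E[R]=I(\theta;Y^m\mid X^m)+\E[R^*]-\E\,\KL\bigl(T(\cdot\mid X^m,\theta)\,\|\,Q_\theta(\cdot\mid X^m)\bigr).
\]
If \eqref{eq:G} holds, then $Q_\theta(\cdot\mid X^m)=T(\cdot\mid X^m,\theta)$ almost surely, and the learner fits $P$.
\end{proposition}

Thus the inequality of~\citep{yang} can only hold as an equality. Moreover, the regret controls neither the size nor the risk of $\theta$ itself.

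\begin{proposition}\label{prop:impossible}
For every $m$, each of the following holds for some distribution and some deterministic learner with finitely many parameter values.
\begin{enumerate}
\item[(i)] The learner fits and $R=R^*=0$, but $I(\theta;Y^m\mid X^m)=m\log2$.
\item[(ii)] Condition \eqref{eq:G} holds and $R=R^*=\hat L=0$, but $\err(\theta)\ge0.99$.
\end{enumerate}
\end{proposition}

\begin{remark}
Part (ii) does not contradict the PAC-MDL bound in~\citep[Theorem~5.3]{yang}. The tail probability used there is below $1/\binom{m+n}{m}$, the probability of a single train--test split, so the bound permits all $n$ test points to be misclassified.
\end{remark}

A general theorem must therefore be allowed to replace the weights. The next section shows that this costs almost nothing in performance.

\section{Prequential Regret Is an Achievable Description Length}\label{sec:main}

\textbf{The obstacle.} Self-labeling produces a given label sequence with $e^{-R^*}$ times the probability that the source does. This suggests that one among about $e^{R^*}$ self-labeled runs behaves like a real run, but that is too many to search. Splitting the run into short pieces creates another difficulty. Alice must know which partial runs will end well, and the current loss of an arbitrary learner need not reveal this.

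\textbf{The code.} Alice judges a partial self-labeled run by completing it with \emph{real} examples. She estimates the probability that the completion reaches the target risk within a budget of excess loss. At each stage she tries polynomially many self-labeled continuations and keeps an initial segment of one of them. Her choice nearly preserves a potential, which combines this probability with the number of nats already spent. This is an instance of the method of conditional expectations~\citep{raghavan}.

Let $f:\Theta\times\cX\times\cY\to[0,1]$ be any loss, and let $F(\vartheta)=\E_{(X,Y)\sim P}f(\vartheta,X,Y)$. We count as one step a random draw, a real arithmetic operation (including $\exp$ and $\log$), or a call to $\cA$, $Q$ or $f$.

\begin{theorem}[Compression to the regret]\label{thm:main}
Let $\eps,\eta,\delta\in(0,1]$ and $\ell=\log\bigl(2m|\cY|/(\eta\delta)\bigr)$. Suppose that Alice is given $\theta$ and may draw fresh examples from $P$, and that the shared inputs are i.i.d.\ from the marginal of $P$, independently of all labeled data. There are an absolute constant $C$ and a model code with the following properties, for every $\cA$ and every $P$.
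\begin{enumerate}
\item[(i)] (Realized run.) With probability at least $1-\delta$ over the training run and the encoding,
\[
L(\sigma)\le(1+\eps)R^*_+ +C\ell^2/\eps
\qquad\text{and}\qquad
F(\tilde\theta)\le F(\theta)+\eta .
\]
\item[(ii)] (In expectation.) If $\delta\le1/m$, then $\E F(\tilde\theta)\le\E F(\theta)+\eta+\delta$ and
\[
I(\tilde\theta;\mathcal D)\le\E[L(\sigma)]\le(1+\eps)\E[R^*]+C\ell^2/\eps,
\]
where $\mathcal D$ consists of $Z^m$ and all of Alice's other labeled examples.
\item[(iii)] (Efficiency.) Alice uses at most $\bigl(2m|\cY|/(\eta\delta)\bigr)^{C/\eps}$ steps and examples. Bob obtains $\tilde\theta$ from one run of $\cA$ on $m$ self-labeled examples.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:fit}, a fitting learner satisfies (ii) with $R$ in place of $R^*$. It satisfies (i) in the same way with probability $1-2\delta$ and a larger $C$. By Proposition~\ref{prop:identity}, this includes every learner covered by~\citep{yang}. The bounded quantity is now the length of an actual message, and it controls the information retained about the inputs as well as the labels.
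\end{remark}

\textbf{From prequential to two-part codes.} Define the smoothed predictor and its excess logarithmic risk by
\begin{equation}\label{eq:smooth}
\bar Q_\vartheta(y\mid x)=\frac{m\,Q_\vartheta(y\mid x)+1/|\cY|}{m+1},\qquad
\cE(\vartheta)=\E_X\KL\bigl(p(\cdot\mid X)\,\|\,\bar Q_\vartheta(\cdot\mid X)\bigr).
\end{equation}
Suppose Alice sends $\sigma$ and then encodes $m$ new labels with the fixed predictor $\bar Q_{\tilde\theta}$. The expected redundancy of this two-part code is $\E[L(\sigma)+m\cE(\tilde\theta)]$.

\begin{corollary}[Two-part codes]\label{cor:twopart}
Let $m\ge2$, $\eps\in(0,1]$ and $c_m=\bigl(1-(1-1/m)^m\bigr)^{-1}<e/(e-1)$. In the setting of Theorem~\ref{thm:main}, there is a model code using $(m|\cY|)^{O(1/\eps)}$ steps such that, for every $\cA$ and $P$,
\[
\E\bigl[L(\sigma)+m\,\cE(\tilde\theta)\bigr]\le(1+\eps)\,c_m\E[R^*]+O\bigl(\eps^{-1}\log^2(m|\cY|)\bigr).
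\]
\end{corollary}

\section{From Prequential Regret to Population Risk}\label{sec:gen}

We now allow no additional data. Alice has only $Z^m$, and Bob has $X^m$, $U$ and shared randomness. For distributions $q,q'$ on $\cY$ and a parameter $\vartheta$, let
\[
h^2(q,q')=\sum_y\bigl(\sqrt{q(y)}-\sqrt{q'(y)}\bigr)^2,\qquad
\cH(\vartheta)=\E_X h^2\bigl(p(\cdot\mid X),Q_\vartheta(\cdot\mid X)\bigr).
\]

\textbf{The code.} Put $n=\lceil m/2\rceil$. For $j=1,2,\dots$, the shared randomness specifies an independent self-labeled run of $\cA(\cdot,U)$ on $X^m$, with labels drawn from $Q$, and an independent uniform time in $\{0,\dots,n-1\}$. Let $\vartheta_j$ be the parameter of that run at that time. Alice compares it with her real run through
\[
D_j=\sum_{t=m-n+1}^m h^2\bigl(Q_{\vartheta_j}(\cdot\mid X_t),\,Q_{\theta_{t-1}}(\cdot\mid X_t)\bigr).
\]
She finds the first minimizer $J$ of $\max\{\log j,\,D_j/16\}$ and sends it in the Elias delta code~\citep{elias}. Bob outputs $\tilde\theta=\vartheta_J$.

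\begin{theorem}[Population bounds from the training set alone]\label{thm:gen}
Let $\delta\in(0,1]$ and $\rho=R^*+4\log(14/\delta)$. For every $\cA$ and $P$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] (Description length.) $L(\sigma)\le\rho+2\log(3\rho)$.
\item[(ii)] (Excess risk.) $\cH(\tilde\theta)\le120\rho/m$ and $\sqrt{\err(\tilde\theta)}\le\sqrt{\err^*}+\sqrt{240\rho/m}$.
\item[(iii)] (Generalization gap.) Let $\widehat{\err}$ be the error rate on the last $n$ training examples, and let $\kl$ be the binary relative entropy. Then
\[
\kl\bigl(\widehat{\err}(\tilde\theta)\,\|\,\err(\tilde\theta)\bigr)\le\frac{2\bigl(L(\sigma)+\log(14/\delta)\bigr)}{m}\le\frac{6\rho}{m}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a fitting learner, deterministic or stochastic, the complexity term is $O(R+\log(1/\delta))$ with the realized $R$. The corresponding term in~\citep{yang} is at least $\log\binom{m+n'}{m}+2\E[R]/\delta$ for a test set of size $n'$. Their population question thus has a negative answer for the original weights and a positive one after re-encoding. The rate in (ii) is classical for uncompressed averaged predictors~\citep{barron,zhang}. What is new is that a single network with the description length in (i) attains it. The search can take exponential time, since it examines up to about $e^\rho$ runs.
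\end{remark}

\section{Optimality}\label{sec:lower}

In each example below, $P$ is indexed by a uniformly random sign vector, and expectations include this vector. The input marginal is fixed. The bounds apply to every model code, whatever its running time and whether or not it uses self-labeling.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $m\ge4$. Each of the following holds for some learner and some such family of distributions with binary labels.
\begin{enumerate}
\item[(i)] (The constant $1$.) With $d=\lfloor\sqrt m\rfloor$, we have $R=R^*\le d\log2$, $\err^*=0$, and $\E\,\err(\theta)\to0$ as $m\to\infty$. Every code with $\E\,\err(\tilde\theta)\to0$ has $\E[L(\sigma)]\ge(1-o(1))\,d\log2$.
\item[(ii)] (The constant $c_m$.) Every code has $\E[L(\sigma)+m\cE(\tilde\theta)]\ge c_m\E[R^*]=m\log2$.
\item[(iii)] (Underfitting.) We have $0\le R\le1$ and $\E\,\err(\theta)\le1/e$. Every code with $\E\,\err(\tilde\theta)\le0.4$ has $\E[L(\sigma)]\ge m/50$.
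\item[(iv)] (Additional data.) We have $\E[R^*]\le1$. Every code that uses $M$ labeled examples in total and achieves $\E\,\err(\tilde\theta)\le\E\,\err(\theta)+1/(16m)$ has $M\,\E[L(\sigma)]\ge m^2/10$.
\end{enumerate}
\end{proposition}

Part (iv) explains why we give two codes. In that example Theorem~\ref{thm:main} matches the final error with $O(\log^2m)$ nats, whereas any code restricted to the training set needs $m/10$.

\section{Conclusion}

The regret of a training run against the true label distribution is an achievable description length for a network of the same performance. This holds for every learner, with high probability, with the optimal leading constant and with polynomial-time encoding. For learners that fit their labels, the same holds for the observable prequential regret. A second code gives population guarantees from the training set alone.

\textbf{Limitations and future work.} Our encoders are not practical, and we report no experiments. The exponent in Theorem~\ref{thm:main} grows with $1/\eps$, and the running time depends polynomially on $|\cY|$, which excludes long sequences treated as single labels. We have not optimized the additive term $\ell^2/\eps$ or the risk constants in Theorem~\ref{thm:gen}. We do not know whether the guarantees of Theorem~\ref{thm:gen} can be achieved in polynomial time.

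\begin{thebibliography}{99}\small
\bibitem[Barron(1987)]{barron} A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer, 1987.
\bibitem[Barron and Cover(1991)]{barroncover} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans.\ Inf.\ Theory}, 1991.
\bibitem[Blier and Ollivier(2018)]{blier} L.~Blier and Y.~Ollivier. The description length of deep learning models. \emph{NeurIPS}, 2018.
\bibitem[Board and Pitt(1992)]{board} R.~Board and L.~Pitt. On the necessity of Occam algorithms. \emph{Theoret.\ Comput.\ Sci.}, 1992.
\bibitem[Cesa-Bianchi et~al.(2004)]{cesa} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans.\ Inf.\ Theory}, 2004.
\bibitem[Dawid(1984)]{dawid} A.~P. Dawid. Statistical theory: the prequential approach. \emph{J.\ Roy.\ Statist.\ Soc.\ A}, 1984.
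\bibitem[Donoway et~al.(2026)]{donoway} E.~Donoway, H.~Joren, F.~Roger, and J.~Leike. Excess description length of learning generalizable predictors. arXiv:2601.04728, 2026.
\bibitem[Elias(1975)]{elias} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Trans.\ Inf.\ Theory}, 1975.
\bibitem[Finzi et~al.(2026)]{finzi} M.~Finzi, S.~Qiu, Y.~Jiang, P.~Izmailov, J.~Z. Kolter, and A.~G. Wilson. From entropy to epiplexity: rethinking information for computationally bounded intelligence. arXiv:2601.03220, 2026.
\bibitem[Gr\"unwald(2007)]{grunwald} P.~Gr\"unwald. \emph{The Minimum Description Length Principle}. MIT Press, 2007.
\bibitem[Haussler and Opper(1997)]{haussler} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann.\ Statist.}, 1997.
\bibitem[Havasi et~al.(2019)]{havasi} M.~Havasi, R.~Peharz, and J.~M. Hern\'andez-Lobato. Minimal random code learning: getting bits back from compressed model parameters. \emph{ICLR}, 2019.
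\bibitem[Jeon et~al.(2022)]{jeon} H.~J. Jeon, Y.~Zhu, and B.~Van~Roy. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.
\bibitem[Li and El~Gamal(2018)]{li} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans.\ Inf.\ Theory}, 2018.
\bibitem[Qiu et~al.(2026)]{qiu} S.~Qiu, M.~Finzi, Y.~Zheng, K.~Zhang, and A.~G. Wilson. Requential coding: pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.
\bibitem[Raghavan(1988)]{raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J.\ Comput.\ System Sci.}, 1988.
\bibitem[Schapire(1990)]{schapire} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 1990.
\bibitem[Yang et~al.(2026)]{yang} L.~Yang, J.~Shi, N.~Pu, D.~M. Pelt, M.~van Leeuwen, Z.~Li, and S.~Yu. Does compression imply generalization? A minimum description length perspective. arXiv:2610.21376, 2026.
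\bibitem[Yang and Barron(1999)]{yangbarron} Y.~Yang and A.~R. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann.\ Statist.}, 1999.
\bibitem[Zhang(2006)]{zhang} T.~Zhang. From $\eps$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann.\ Statist.}, 2006.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:identity}}

Let $K\ge0$ be the expected divergence in the statement. We have $\E[\hat L]=H(Y^m\mid X^m,\theta)+K$ and $\E[L^*]=H(Y^m\mid X^m)$. The identity follows from $R=R^*+L^*-\hat L$.

Under \eqref{eq:G},
\[
K=\E\log\frac{T(Y^m\mid X^m,\theta)}{Q_\theta(Y^m\mid X^m)}\le0 .
\]
Hence $K=0$ and the two laws coincide almost surely. Conditioning on $(X^m,\theta)$ then gives $\E e^{\hat L-L^*}=\E\bigl[P(Y^m\mid X^m)/T(Y^m\mid X^m,\theta)\bigr]\le1$. \qed

\subsection{Proof of Proposition~\ref{prop:impossible}}

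(i) Let the labels be fair bits independent of the inputs. Let every parameter predict uniformly, and let $\theta_m$ store $Y^m$ in weights that do not affect its predictions. Then $\Lpreq=\hat L=L^*=m\log2$, and $\theta$ determines $Y^m$.

(ii) Let $X$ be uniform on $100m$ points and let $Y=1$. For $t<m$, let $\theta_t$ predict $1$ with certainty. Let $\theta_m$ predict $1$ with certainty on the training inputs and $0$ elsewhere. All three code lengths vanish, both sides of \eqref{eq:G} equal $1$, and $\err(\theta)\ge0.99$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Alice runs one search for each guess $(r,v,\chi)$ of the redundancy, the final risk, and the entropy $H(Y\mid X)$. Steps 1--5 analyze one search, and Steps 6--7 combine the searches.

Put $B=\log((m+1)|\cY|)>1$, so that $\bar Q_\vartheta\ge e^{-B}$ in \eqref{eq:smooth}. Put $\alpha=\eps/5$, $\lambda=\alpha/(3B)$ and $\eta'=\eta/5$. The guesses range over
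\[
r\in\{0,1,\dots,\lceil mB\rceil\},\qquad
v\in\{0,\eta',\dots,\lceil1/\eta'\rceil\eta'\},\qquad
\chi\in\tfrac1m\mathbb Z\cap[0,\log|\cY|].
\]
Let $\beta$ be $\delta/3$ divided by the number of pairs $(r,v)$, and set
\[
\gamma=\frac{\beta}{16m},\qquad
u=\frac1\lambda\log\frac{4e}{\beta},\qquad
b=\frac1\alpha\Bigl(B+\log\frac{4m}{\gamma^2}\Bigr),\qquad
N=\Bigl\lceil\frac{e^{b+B}}{\gamma^2}\Bigr\rceil .
\]
Then $u=O(\ell^2/\eps)$, $b=O(\ell/\eps)$ and $\log(2Nm)\le(1+\alpha)b$.

Let $N'=1+mN\cdot\#\{(r,v,\chi)\}$. A \emph{risk estimate} $\hat F$ for $\vartheta$ is the average of $f(\vartheta,\cdot)$ over $\lceil(\eta')^{-2}\log(8N'/\beta)\rceil$ fresh examples. By Hoeffding's inequality,
\begin{equation}\label{eq:Fhat}
\Pr\bigl(|\hat F-F(\vartheta)|>\eta'\bigr)\le\beta/(4N').
\end{equation}

Let $\bar R$ be the redundancy of the real run computed with $\bar Q$ in place of $Q$. Then $\bar R\le mB$ and $\bar R\le R^*+m\log(1+1/m)\le R^*+1$. Call a guess \emph{valid} if
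\[
|\chi-H(Y\mid X)|\le1/m\qquad\text{and}\qquad\Pr\bigl(\bar R\le r,\ F(\theta)\le v\bigr)\ge\beta .
\]
The procedures in Steps 1--5 are defined for every guess. In their analysis we assume that the guess is valid.

\medskip\noindent\emph{Step 1: Moment bounds.} Fix $\vartheta$, write $\cE=\cE(\vartheta)$, and let
\[
\xi=\log\frac{p(Y\mid X)}{\bar Q_\vartheta(Y\mid X)},\qquad (X,Y)\sim P .
\]
Then $\xi\le B$, $\E\xi=\cE$ and $\E e^{-\xi}\le1$. We begin with a standard Bernstein-type calculation. With $\phi(x)=e^x-1-x$, we have $\E\phi(-\xi)\le\cE$. We claim that
\[
\phi(\pm\lambda\xi)\le3B\lambda^2\phi(-\xi).
\]
If $\xi\le0$, the power series gives $\phi(\pm\lambda\xi)\le\phi(\lambda|\xi|)\le\lambda^2\phi(-\xi)$. If $0\le\xi\le B$, then $\lambda\xi\le1$, so $\phi(\pm\lambda\xi)\le\lambda^2\xi^2$. In that case also $\phi(-\xi)\ge\xi^2/(2+\xi)\ge\xi^2/(3B)$, where the first inequality is a rearrangement of $\tanh(\xi/2)\le\xi/2$. This proves the claim. Since $3B\lambda=\alpha$,
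\begin{equation}\label{eq:xi}
\E e^{\pm\lambda\xi}\le1\pm\lambda\cE+\alpha\lambda\cE\le e^{\lambda(\pm1+\alpha)\cE}.
\end{equation}

Alice cannot observe $\xi$ or $\cE$, so she uses a proxy. She averages $-\log\bar Q_\vartheta(Y\mid X)$ over $4m^2$ fresh examples, subtracts $\chi$, and takes the positive part. Call the result a \emph{charge} $g\ge0$ for $\vartheta$. Since $\cE\ge0$, we have $|g-\cE|\le1/m+|\zeta|$, where the sampling error $\zeta$ satisfies $|\zeta|\le B$ and $\E|\zeta|\le B/(4m)$. Using $e^x\le1+2x$ on $[0,1]$,
\[
\E e^{2\lambda|g-\cE|}\le e^{2\lambda/m}(1+\lambda B/m)\le e^{1/m}.
\]
As $g$ and $\xi$ are independent, combining this with \eqref{eq:xi} gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda(\xi-(1+\alpha)g)}\le e^{1/m},\qquad
\E e^{\lambda((1-\alpha)g-\xi)}\le e^{1/m}.
\end{equation}

\medskip\noindent\emph{Step 2: States and the potential.} A \emph{state} $\omega$ at time $t$ records the learner's randomness, $t$ labeled examples, and a total charge $s$. The initial state $\omega_0$ is empty and has $s=0$; the learner's randomness is drawn at the start of the first step.

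Let $\vartheta$ be the current parameter. A step adds a fresh charge for $\vartheta$ to $s$, draws an input $x$ from the marginal of $P$, and appends $x$ with a label. In a \emph{real step} the label has law $p(\cdot\mid x)$. In a \emph{self-labeled step} it has law $\bar Q_\vartheta(\cdot\mid x)$. The step that reaches time $m$ also records a risk estimate $\hat F$ for the final parameter. A state at time $m$ is \emph{successful} if
\[
s\le\bar s:=\frac{r+u}{1-\alpha}\qquad\text{and}\qquad\hat F\le v+\eta'.
\]
Let $G(\omega)$ be the probability that real steps from $\omega$ lead to a successful state. For a state with time $t$ and total charge $s$, and for $k\in\mathbb R$, define
\[
\Psi(\omega,k)=G(\omega)-\frac\beta4\exp\Bigl(\lambda\bigl(k-(1+\alpha)s\bigr)-\frac tm\Bigr).
\]
This function is at most $1$ and is decreasing in $k$. It has three further properties.
\begin{enumerate}
\item[(a)] $\Psi(\omega_0,0)\ge\beta/4$. Indeed, consider $m$ real steps from $\omega_0$. The second bound in \eqref{eq:mgf} gives $\E e^{\lambda((1-\alpha)s-\bar R)}\le e$. Hence $(1-\alpha)s\le\bar R+u$ except with probability $\beta/4$. Validity and \eqref{eq:Fhat} now give $G(\omega_0)\ge\beta-\beta/4-\beta/4$.
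\item[(b)] Run real steps from any state, and let $\Delta_t$ be the sum of the log-ratios $\xi$ of these steps up to time $t$. Then $\Psi(\omega_t,k+\Delta_t)$ is a submartingale. Indeed, $G(\omega_t)$ is a martingale, and the exponential is a supermartingale by the first bound in \eqref{eq:mgf}.
\item[(c)] If $\Psi(\omega,k)>0$, then $k\le(1+\alpha)\bar s+u$. Indeed, $G(\omega)>0$ forces $s\le\bar s$, because charges are non-negative. Also $G(\omega)\le1$ forces $\lambda(k-(1+\alpha)s)\le\log(4e/\beta)$.
\end{enumerate}

\medskip\noindent\emph{Step 3: The search and the decoder.} The shared information contains independent \emph{seeds} $(i,j)$ for $1\le i\le m$ and $1\le j\le N$. Each seed consists of a copy of $U$, of $m$ unlabeled inputs, and of $m$ uniform variables for sampling labels. Charges and risk estimates always use Alice's fresh private examples.

The search starts from $\omega_0$. At stage $i=1,2,\dots$, let the current state $\omega$ have time $t<m$. For each $j\le N$, Alice continues $\omega$ to time $m$ by self-labeled steps using seed $(i,j)$. This gives states $\omega_{j,t'}$ for $t<t'\le m$.
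\begin{itemize}
\item If some $\omega_{j,m}$ is successful, she writes $(j,m)$, and the search ends in success.
\item Otherwise, if $t=m-1$, the search fails.
\item Otherwise, she estimates $G(\omega_{j,t'})$ for every $j$ and every $t<t'<m$, using $\lceil\gamma^{-2}\log(2Nm/\gamma)\rceil$ fresh real continuations for each. She picks the pair $(j,t')$ that maximizes the resulting estimate of $\Psi(\omega_{j,t'},ib)$, writes it, and moves to $\omega_{j,t'}$.
\end{itemize}
There are at most $m$ stages. Each pair is written in $\lceil\log_2(Nm)\rceil$ bits, which is at most $(1+\alpha)b$ nats. A message ends at the first pair with time $m$, so the code is prefix-free. Bob replays the indicated segments. He needs neither the guess nor the charges, since these do not affect the examples that a seed generates.

\medskip\noindent\emph{Step 4: One stage nearly preserves the potential.} Condition on everything in this search before stage $i$. Put $k=(i-1)b$, and suppose that $\psi:=\Psi(\omega,k)>\gamma$. We show that, with probability at least $1-2\gamma$, the stage either ends in success or moves to a state $\omega'$ with $\Psi(\omega',ib)\ge\psi-3\gamma$.

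Consider a real continuation of $\omega$. Let $\tau$ be the first time at which $\Delta_\tau\ge b$, or $m$ if there is none. Then $\Delta_\tau\le b+B$. Define the event
\[
\mathcal B=\{\Psi(\omega_\tau,k+\Delta_\tau)\ge\psi-\gamma\}.
\]
By (b) and optional stopping, $\E\Psi(\omega_\tau,k+\Delta_\tau)\ge\psi$. Since $\Psi\le1$ and $\psi-\gamma>0$, this expectation is at most $\Pr_{\rm real}(\mathcal B)+\psi-\gamma$. Therefore $\Pr_{\rm real}(\mathcal B)\ge\gamma$.

Real and self-labeled steps differ only in the law of the label, and $\mathcal B$ is determined by the path up to time $\tau$. A change of measure gives
\[
\Pr\nolimits_{\rm self}(\mathcal B)\ge\E_{\rm real}\bigl[\mathbf 1_{\mathcal B}\,e^{-\Delta_\tau}\bigr]\ge\gamma e^{-b-B}.
\]
The $N$ continuations in the stage are conditionally independent. So one of them lies in $\mathcal B$, except with probability $e^{-1/\gamma}\le\gamma$. By Hoeffding's inequality, all estimates of $G$ in the stage are accurate to within $\gamma$, except with probability $\gamma$.

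Assume that neither exception occurs, and take a continuation in $\mathcal B$. If it has $\tau=m$, then $G(\omega_\tau)>0$. At time $m$ the function $G$ is the indicator of success, so the search ends in success. If it has $\tau<m$, then $\Delta_\tau\ge b$, and monotonicity gives $\Psi(\omega_\tau,ib)\ge\psi-\gamma$. Unless the search ends in success, $\omega_\tau$ is one of the candidates, so the selected state has potential at least $\psi-3\gamma$. Note that Alice never needs to compute $\tau$ or $\Delta_\tau$.

\medskip\noindent\emph{Step 5: The length of the message.} By (a), the initial potential is at least $4m\gamma$. Apply Step 4 inductively. With probability at least $1-2m\gamma\ge1-\beta$, the search ends in success, and every stage $i$ that is reached starts with
\[
\Psi(\omega,(i-1)b)\ge4m\gamma-3(i-1)\gamma>\gamma .
\]
If $i$ is the last stage, (c) gives $(i-1)b\le(1+\alpha)\bar s+u$. The message therefore has length at most
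\begin{equation}\label{eq:length}
(1+\alpha)ib\le\frac{(1+\alpha)^2}{1-\alpha}(r+u)+(1+\alpha)(u+b)\le(1+\eps)r+4u+2b .
\end{equation}
Here we used $(1+\alpha)^2/(1-\alpha)\le1+5\alpha$ for $\alpha\le1/3$.

\medskip\noindent\emph{Step 6: Choosing among the searches.} Alice runs the search for every guess, independently of the training run, and computes a risk estimate $\hat F_0$ for $\theta$. Among the successful searches with $v\le\hat F_0+2\eta'$, she sends the shortest message. If there is none, she sends the pair $(1,m)$.

Assign to the training run the pair $r_0=\lceil\bar R_+\rceil$, $v_0=\eta'\lceil F(\theta)/\eta'\rceil$. Fix a grid value $\chi_0$ within $1/m$ of $H(Y\mid X)$. We exclude three events, each of probability at most $\delta/3$.
\begin{itemize}
\item The pair $(r_0,v_0)$ takes a value whose probability is less than $\beta$. Outside this event, the guess $(r_0,v_0,\chi_0)$ is valid.
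\item This guess is valid, but its search fails or violates \eqref{eq:length}. Step 5 bounds the probability, because the searches are independent of $(r_0,v_0)$.
\item The estimate $\hat F_0$, or a risk estimate at the end of some self-labeled continuation in some search, is off by more than $\eta'$. There are at most $N'$ such estimates and each uses fresh examples, so \eqref{eq:Fhat} applies.
\end{itemize}
Outside these events, $v_0\le F(\theta)+\eta'\le\hat F_0+2\eta'$, so the search for $(r_0,v_0,\chi_0)$ is eligible. Since $r_0\le R^*_++2$, \eqref{eq:length} gives the length bound in (i). The search actually chosen has some target $v$, and
\[
F(\tilde\theta)\le v+2\eta'\le\hat F_0+4\eta'\le F(\theta)+\eta .
\]
This proves (i). The numbers of guesses, stages, seeds, continuations and examples per estimate are all $e^{O(\ell/\eps)}$, which proves (iii).

\medskip\noindent\emph{Step 7: Expectations.} Every message has length at most $m(1+\alpha)b$. If $\delta\le1/m$, the exceptional event therefore contributes $O(\ell/\eps)$ to $\E[L(\sigma)]$. It contributes at most $\delta$ to $\E F(\tilde\theta)$. Also $\E[R^*_+]\le\E[R^*]+\E e^{-R^*}\le\E[R^*]+1$. Finally, the shared information $W$ is independent of $\mathcal D$, so
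\[
I(\tilde\theta;\mathcal D)\le I(\sigma;\mathcal D\mid W)\le H(\sigma\mid W)\le\E[L(\sigma)].
\]
This proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor:twopart}}

Let $d_t=\E\,\KL(p(\cdot\mid X)\,\|\,Q_{\theta_t}(\cdot\mid X))$ for a fresh input $X$. The expected redundancy of the first $k$ labels is $\sum_{t<k}d_t$. We may assume that $\E[R^*]$ is finite. Draw a shared time $\tau\in\{0,\dots,m-1\}$ with
\[
\Pr(\tau=t)=\frac{c_m}{m}\Bigl(1-\frac1m\Bigr)^{m-1-t}.
\]
Summing the geometric series shows that this is a probability distribution, and that $\Pr(\tau>t)+m\Pr(\tau=t)=c_m$ for every $t$ in this range.

If $\tau=0$, Bob draws $\theta_0$ and nothing is sent. Otherwise, apply Theorem~\ref{thm:main}(ii) to the learner stopped at time $\tau$. Use $\eta=\delta=1/(mB)$ and $f(\vartheta,x,y)=-B^{-1}\log\bar Q_\vartheta(y\mid x)$, where $B=\log((m+1)|\cY|)$ and $\bar Q$ is given by \eqref{eq:smooth}. Conditionally on $\tau$,
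\[
\E[L(\sigma)]\le(1+\eps)\sum_{t<\tau}d_t+O\bigl(\eps^{-1}\log^2(m|\cY|)\bigr),\qquad
m\,\E\,\cE(\tilde\theta)\le m\,d_\tau+3 .
\]
In the second bound, smoothing costs at most $1$ and the theorem costs $mB(\eta+\delta)=2$. Averaging over $\tau$ completes the proof, because
\[
\E\Bigl[\sum_{t<\tau}d_t+m\,d_\tau\Bigr]=\sum_{t<m}d_t\bigl(\Pr(\tau>t)+m\Pr(\tau=t)\bigr)=c_m\E[R^*].
\]
\qed

\subsection{Proof of Theorem~\ref{thm:gen}}

Put $\beta=\delta/7$ and $a=\log(2/\beta)$, so that $\rho=R^*+4a$. We exclude seven events, each of probability at most $\beta$. Bounds involving $\rho$ are trivial when $R^*=\infty$, so we treat $R^*$ as finite.

\medskip\noindent\emph{Step 1: Redundancy controls Hellinger distance.} Let $W=(X^m,U)$. For a label sequence $y$, consider the run on $(X^m,y)$ with randomness $U$. Let $r(y)$ be its redundancy, and let $S(y)$ be the sum of $\cH$ over its parameters at times $0,\dots,m-1$. For the real run, also let
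\[
\hat S=\sum_{t=1}^m h^2\bigl(p(\cdot\mid X_t),Q_{\theta_{t-1}}(\cdot\mid X_t)\bigr).
\]
We use the classical affinity argument~\citep{barroncover,zhang}. Any two distributions satisfy $\sum_y\sqrt{q(y)q'(y)}=1-h^2(q,q')/2\le e^{-h^2(q,q')/2}$. Apply this successively to each example, once averaged over its input and once conditionally on its input. This gives
\begin{equation}\label{eq:affinity}
\E e^{(S(Y^m)-R^*)/2}\le1,\qquad \E e^{(\hat S-R^*)/2}\le1 .
\end{equation}
The first excluded event is $\hat S>\rho$, which has probability at most $e^{-2a}\le\beta$.

\medskip\noindent\emph{Step 2: A good index appears early.} By \eqref{eq:affinity}, $\Pr(S(Y^m)>r(Y^m)+4a)\le\beta^2/4$. By Markov's inequality, outside a second event,
\[
P\bigl(\{y:S(y)>r(y)+4a\}\mid X^m\bigr)\le\beta/2 .
\]
A random variable falls where its own distribution function is at most $\beta$ with probability at most $\beta$. Apply this to $R^*=r(Y^m)$ conditionally on $W$. Outside a third event,
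\[
P\bigl(\{y:r(y)\le R^*\}\mid X^m\bigr)>\beta .
\]
So the set $\mathcal G=\{y:r(y)\le R^*,\ S(y)\le\rho\}$ has $P(\mathcal G\mid X^m)\ge\beta/2$.

Now condition on $(W,Y^m)$, which fixes $\mathcal G$. A self-labeled run produces each $y$ with $P(y\mid X^m)>0$ with probability $e^{-r(y)}P(y\mid X^m)$. It therefore lands in $\mathcal G$ with probability at least $e^{-R^*}\beta/2$. For such a run, at least half of the times in $\{0,\dots,n-1\}$ have $\cH\le2\rho/n$. Thus the first index $j_0$ with $n\cH(\vartheta_{j_0})\le2\rho$ has conditional mean at most $4e^{R^*}/\beta$. Outside a fourth event,
\[
\log j_0\le R^*+2a .
\]
Since $j_0\ge1$, this also gives $\rho\ge2a>5$.

\medskip\noindent\emph{Step 3: Concentration for all indices.} Each $\vartheta_j$ depends only on $X^{n-1}$, $U$ and the shared randomness. Since $m-n+1\ge n$, it is independent of the last $n$ examples. Put
\[
V_j=\sum_{t=m-n+1}^m h^2\bigl(p(\cdot\mid X_t),Q_{\vartheta_j}(\cdot\mid X_t)\bigr).
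\]
A variable $V\in[0,1]$ satisfies $\E e^{V}\le e^{2\E V}$ and $\E e^{-V}\le e^{-\E V/2}$. Apply this to the terms $h^2/2$, and use Markov's inequality at level $\beta/(2j^2)$. Outside a fifth and a sixth event, for all $j$,
\begin{equation}\label{eq:uniform}
V_j\le2n\cH(\vartheta_j)+2(2\log j+a),\qquad
n\cH(\vartheta_j)\le2V_j+4(2\log j+a).
\end{equation}
Let $L_j$ be the length of the codeword for $j$. The Chernoff bound gives $\Pr\bigl(n\,\kl(\widehat{\err}(\vartheta_j)\|\err(\vartheta_j))>x\bigr)\le2e^{-x}$. By Kraft's inequality, outside a seventh event, for all $j$,
\begin{equation}\label{eq:occam}
n\,\kl\bigl(\widehat{\err}(\vartheta_j)\,\|\,\err(\vartheta_j)\bigr)\le L_j+a .
\end{equation}

\medskip\noindent\emph{Step 4: The selected index.} The Euclidean triangle inequality gives $|\sqrt{D_j}-\sqrt{V_j}|\le\sqrt{\hat S}\le\sqrt\rho$ for every $j$. Since $2\log j_0+a\le2\rho$, \eqref{eq:uniform} gives $V_{j_0}\le8\rho$, and hence $D_{j_0}\le16\rho$. By the definition of $J$,
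\[
\log J\le\rho\qquad\text{and}\qquad D_J\le16\rho .
\]
The Elias delta code uses at most $\log_2J+2\log_2(1+\log_2J)+1$ bits, and $1+\log_2J\le2\rho$. This proves (i).

Part (iii) follows from \eqref{eq:occam}, from $n\ge m/2$, and from $L(\sigma)+a\le\frac32\rho+2\log(3\rho)\le3\rho$ for $\rho\ge5$.

Finally, $V_J\le25\rho$ and $2\log J+a\le\frac52\rho$. So \eqref{eq:uniform} gives $n\cH(\vartheta_J)\le60\rho$, which is the first claim in (ii).

\medskip\noindent\emph{Step 5: Classification error.} Fix an input $x$. Let $y^*$ and $\hat y$ be the most probable labels under $p=p(\cdot\mid x)$ and $q=Q_{\tilde\theta}(\cdot\mid x)$. Write $h=\sqrt{h^2(p,q)}$ and $e_x=1-p(y^*)$. If $\hat y\ne y^*$, then $p(\hat y)\le e_x$, and $q(\hat y)\ge q(y^*)$ implies $\sqrt{p(y^*)}-\sqrt{p(\hat y)}\le\sqrt2\,h$. Hence
\[
1-p(\hat y)=e_x+p(y^*)-p(\hat y)\le e_x+\sqrt2\,h\bigl(2\sqrt{e_x}+\sqrt2\,h\bigr)=\bigl(\sqrt{e_x}+\sqrt2\,h\bigr)^2 .
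\]
This bound also holds when $\hat y=y^*$. Minkowski's inequality now gives $\sqrt{\err(\tilde\theta)}\le\sqrt{\err^*}+\sqrt{2\cH(\tilde\theta)}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $X$ be uniform on $\{1,\dots,d\}$, let $\cY=\{\pm1\}$, and let $s$ be uniform on $\{\pm1\}^d$. Let $W$ collect the shared information and the inputs of all of Alice's examples. It is independent of $s$.

\medskip\noindent\emph{Parts (i)--(iii).} Let $Y=s_X$. Every code satisfies
\[
\E[L(\sigma)]\ge I(s;\sigma\mid W)\ge d\log2-\sum_xH(s_x\mid\sigma,W).
\]
The sum is at most $d\,\E\,\cE(\tilde\theta)$, since cross-entropy bounds entropy. By Fano's inequality and concavity, it is also at most $d\,H_2(\E\,\err(\tilde\theta))$, where $H_2$ is the binary entropy in nats. Thus
\begin{equation}\label{eq:fano}
\E[L(\sigma)+d\,\cE(\tilde\theta)]\ge d\log2,\qquad
\E[L(\sigma)]\ge d\bigl(\log2-H_2(\E\,\err(\tilde\theta))\bigr).
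\end{equation}

Consider the learner that predicts the stored label with certainty at inputs already seen, and predicts uniformly elsewhere. Then $R=R^*$ equals $\log2$ times the number of distinct training inputs, and $\E\,\err(\theta)\le(1-1/d)^m$. With $d=\lfloor\sqrt m\rfloor$, the second bound in \eqref{eq:fano} proves (i). With $d=m$, we have $c_m\E[R^*]=m\log2$, and the first bound proves (ii).

For (iii), take $d=m$ and give the stored label probability only $(1+1/m)/2$. Each first occurrence of an input contributes $\log(1+1/m)$ to $R$, and the other examples contribute nothing. So $0\le R\le1$. The classifier is unchanged, so $\E\,\err(\theta)\le1/e$. The claim follows from \eqref{eq:fano}, since $\log2-H_2(0.4)\ge1/50$ by Pinsker's inequality.

\medskip\noindent\emph{Part (iv).} Let $d=m$, $\gamma=m^{-1/2}\le1/2$ and $p(y\mid x)=(1+\gamma s_xy)/2$. The learner predicts uniformly before time $m$, so $\E[R^*]\le m\gamma^2=1$. Its final parameter favors the first label seen at each input, and favors $+1$ at unseen inputs.

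A classifier $g\in\{\pm1\}^m$ has error $\frac12-\frac{\gamma}{2m}\langle s,g\rangle$. The trained classifier has $\E\langle s,g\rangle=\gamma m(1-(1-1/m)^m)\ge\frac58\gamma m$. The assumed error bound therefore forces the decoded classifier $\tilde g$ to satisfy
\begin{equation}\label{eq:corr}
\E\langle s,\tilde g\rangle\ge\gamma m/2 .
\end{equation}

Let $\hat s$ be the posterior mean of $s$ given $W$ and Alice's $M$ labels. Then $\E\langle s,\tilde g\rangle=\E\langle\hat s,\tilde g\rangle$, and
\[
\hat s_x=\tanh\Bigl(\kappa\sum_{i:X_i=x}Y_i\Bigr),\qquad \kappa=\operatorname{artanh}\gamma\le1.1\gamma .
\]
Condition on $W$ and fix $g\in\{\pm1\}^m$. As the labels are revealed one at a time, the posterior mean of $\langle s,g\rangle$ is a martingale that starts at $0$ and has increments bounded by $\kappa$ in absolute value. Hence $\E[e^{z\langle\hat s,g\rangle}\mid W]\le e^{z^2\kappa^2M/2}$ for $z>0$.

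Given $W$, each message determines a classifier. Summing over messages with Kraft's inequality gives
\[
\E e^{z\langle\hat s,\tilde g\rangle-L(\sigma)}\le e^{z^2\kappa^2M/2}.
\]
Jensen's inequality and optimization over $z$ yield $\E\langle s,\tilde g\rangle\le\kappa\sqrt{2M\,\E[L(\sigma)]}$. Together with \eqref{eq:corr}, this gives $M\,\E[L(\sigma)]\ge m^2/(8\cdot1.21)\ge m^2/10$. \qed

\end{document}
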